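# A Bottleneck Criterion for Identifiability of Additive Noise Models Beyond Majorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional variances can reveal the directed acyclic graph (DAG) of an additive noise model. The criterion of Dallakyan and Ni asks that the error variances be weakly majorized by the conditional variances along every ordering. In this paper, we show that once the coordinates on which the two vectors agree are cancelled, the strict form of the first majorization inequality is enough. The resulting bottleneck criterion contains Park's forward condition and, apart from exact ties, weak majorization. With a tolerance, it also holds on open sets of models where both fail. Under this criterion, the DAG of a possibly nonlinear model is recovered from $O(p^4)$ conditional variances, and the criterion itself is tested from $O(p^3)$. In contrast, we prove that testing weak majorization is coNP-complete. A lexicographic extension gives identifiability in the presence of ties, where we show that recovery is NP-hard.

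## 1. Introduction

Many scientific questions concern causal relations that cannot be probed by experiment. DAG models describe such relations, and learning them from observations raises two questions. Does the distribution determine the graph? If so, can the graph be found without enumerating all orderings of the variables?

Under faithfulness, conditional independences determine the Markov equivalence class (Spirtes et al., 2000; Chickering, 2002). Selecting one member of that class requires further asymmetry, such as non-Gaussian errors (Shimizu et al., 2006) or nonlinear mechanisms in an additive noise model (ANM) (Peters et al., 2014).

Conditional variances are another source of asymmetry. Linear structural equation models (SEMs) are identifiable when the error variances are equal or known (Peters & Bühlmann, 2014; Loh & Bühlmann, 2014). Greedy procedures then find an ordering (Ghoshal & Honorio, 2018; Chen et al., 2019), and they extend to nonparametric models and other losses (Gao et al., 2020; Rajendran et al., 2021; Shah et al., 2026). Park (2020) allows heterogeneous variances through a forward and a backward condition. Chang & Kim (2025) identify the DAG by minimum trace when the variances increase along a causal ordering.

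The closest work is Dallakyan & Ni (2024), henceforth DN, whose weak majorization criterion is described in the review of Ni (2026) as encompassing the earlier conditions. Theorem 3.2 of DN asserts identifiability under this criterion. No recovery guarantee is proved for their ordering algorithm, and testing the criterion for large $p$ is left open. We use the numbering of the arXiv version of DN.

In this paper, we weaken the hypothesis of that theorem and strengthen its conclusion to polynomial-time recovery and testing (Theorem 3.1). We show that the new criterion unifies earlier ones and is maximal among Gaussian models (Section 4), and we settle the complexity of testing weak majorization (Theorem 5.1). Two corrections to DN arise along the way. Their Theorem 3.2 needs a strictness condition, and Park's conditions do not imply weak majorization (Section 6.1).

## 2. Preliminaries

Let $G$ be a DAG on $V=\{1,\dots,p\}$. Write $\mathrm{Pa}(j)$ and $\mathrm{De}(j)$ for the parents and descendants of $j$, and $\mathrm{Nd}(j)=V\setminus(\mathrm{De}(j)\cup\{j\})$. An ANM has the form
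$$X_j=f_j(X_{\mathrm{Pa}(j)})+\varepsilon_j, \tag{1}$$
with independent errors of variances $\sigma_j^2$. For any $X$ with finite second moments, put
$$v(j\mid S)=E[\operatorname{var}(X_j\mid X_S)],\qquad x_j=v(j\mid \mathrm{Pa}(j)).$$
The function $v$ is non-increasing in $S$. By a **model** we mean a DAG and a distribution such that
$$\text{for all } S\subseteq \mathrm{Nd}(j):\quad v(j\mid S)\ge x_j,\ \text{ with equality if and only if } \mathrm{Pa}(j)\subseteq S. \tag{2}$$

In an ANM, $v(j\mid S)=\sigma_j^2+E[\operatorname{var}(f_j\mid X_S)]$ for such $S$. Hence $x_j=\sigma_j^2$, and (2) expresses causal minimality. It holds whenever $X$ has a positive density and no $f_j$ is almost everywhere equal to a function of fewer arguments. Condition (2) also permits heteroscedastic errors, and it does not require faithfulness.

A **score** is an array $w(j\mid S)\in[0,\infty]$, $j\notin S$, that is non-increasing in $S$ and is computed from the distribution by a fixed rule. It is **valid** for a model if $w\ge v$ and $w(j\mid\mathrm{Pa}(j))=x_j$ for all $j$. The basic example is $w=v$.

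Other examples take the least residual variance over certain regressions of $X_j$ on subsets $T\subseteq S$, with $\min\emptyset=\infty$:

- Allowing all linear regressions gives the squared Cholesky diagonals used by DN. This score is valid for linear SEMs.
- The score $w_{\rm ind}$ allows the linear regressions whose residual is independent of $X_T$. It is also valid for linear SEMs.
- The score $w_{\rm eq}$ minimizes $v(j\mid T)$ over the parent sets $T$ of $j$ in DAGs to which the distribution is Markov and faithful. It is valid if $G$ is one of these DAGs.

For an ordering $\rho$ of $V$, let $\mathrm{Pr}(j)$ be the set of predecessors of $j$. Define $y=y(\rho)$ by $y_j=w(j\mid \mathrm{Pr}(j))$. Both $x$ and $y$ are indexed by nodes, not by positions.

**Lemma 2.1.** *Let $w$ be valid. If $\rho$ is topological, then $y=x$ and*
$$\mathrm{Pa}(j)=\{i\in\mathrm{Pr}(j): w(j\mid\mathrm{Pr}(j)\setminus\{i\})>y_j\}.$$
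*Otherwise, the first node $k$ that precedes one of its parents has $y_k>x_k$.*

The proof is in Appendix A. To **complete** an initial segment of an ordering means to append the remaining nodes in topological order. Each appended node follows its parents, so it has $y_j\le x_j$.

### 2.1. Majorization

We write $x\prec_w y$ if, for every $r$, the sum of the $r$ largest entries of $x$ is at most that of $y$. For nonnegative vectors this is equivalent to
$$\Phi_t(x)\le\Phi_t(y)\ \text{ for all } t\ge0,\qquad \Phi_t(z)=\sum_i(z_i-t)_+ \tag{3}$$
(Marshall et al., 2011, Section 4.B).

We write $x<_{\rm lex}y$ if the decreasing rearrangement of $x$ is lexicographically smaller than that of $y$. This relation is unaffected by deleting a common entry, and it persists when entries of $y$ increase. If $x\prec_w y$ and $y$ is not a permutation of $x$, then $x<_{\rm lex}y$.

## 3. Identifiability via Bottlenecks

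We begin with the criterion of DN.

**Assumption 1 (weak majorization).** For the score $v$, $x\prec_w y(\rho)$ for every ordering $\rho$.

We say that it holds **strictly** if, in addition, $y(\rho)$ is a permutation of $x$ only for topological $\rho$. A model has a **tie** if $x_j=v(k\mid S)>x_k$ for some $j,k,S$. Equal error variances are not ties.

To see what can be dropped, consider $X_1\to X_2$. Reversing the order raises the variance attached to node 2 and may lower the one attached to node 1. If the raised value exceeds $x_1$, the reverse model cannot have the same property. Comparing the sums of the variances is therefore unnecessary. In larger graphs we make the same comparison among the nodes whose variance actually changes.

Fix a valid score $w$ and a tolerance $\delta\ge0$, and let
$$D=D(\rho)=\{j:|y_j-x_j|>\delta\}.$$

**Assumption 2 (lexicographic).** For every non-topological $\rho$, $D\ne\emptyset$ and $x_D<_{\rm lex}y_D$.

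**Assumption 3 (bottleneck).** For every non-topological $\rho$, $D\neq\emptyset$ and $\max_{j\in D}x_j<\max_{j\in D}y_j$.

Assumption 3 is the case of Assumption 2 in which the first entry decides the comparison. By considering a maximizer $k$ of $y$ on $D$, it is equivalent to requiring that every non-topological $\rho$ have a node $k$ with
$$y_k>x_k+\delta\quad\text{and}\quad y_k>x_j\ \text{ for all } j \text{ with } y_j<x_j-\delta. \tag{4}$$
Condition (4) persists when $y$ increases, so a larger valid score gives a weaker assumption.

For $\delta=0$, the two comparisons are the minimax forms of the leximin and discrimin orders of decision theory (Dubois et al., 1996). The next theorem is our main result. Its proof is in Appendix B.

**Theorem 3.1.** *Fix a score $w$ and $\delta\ge0$, and consider models for which $w$ is valid.*

*(a) Two models that satisfy Assumption 2 and have the same distribution have the same DAG.*

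*(b) Under Assumption 3, Algorithm 1 finds a topological ordering, and hence $G$, with $O(p^4)$ evaluations of $w$ and arithmetic operations.*

*(c) Given $G$, Assumption 3 can be decided with $O(p^3)$ evaluations of $w$ and arithmetic operations.*

*Remark 3.2.* Among ANMs, the proof of (a) needs Assumption 2 only for orderings that are topological for another ANM with the same distribution. In this form, with $(w,\delta)=(v,0)$, part (a) covers every case in which the conclusion of Theorem 3.2 of DN is true. Indeed, under Assumption 1 the variance vector $x'$ of a competing ANM either satisfies $x<_{\rm lex}x'$ or is a permutation of $x$. In the latter case the competitor satisfies Assumption 1 as well.

## 4. The Bottleneck as a Generalized Condition

Along a topological ordering, Park's forward condition is $x_j<v(k\mid\mathrm{Pr}(j))$ for all $k\in\mathrm{De}(j)$. His backward condition is $x_j>v(l\mid(\mathrm{Pr}(j)\cup\{j\})\setminus\{l\})$ for all ancestors $l$ of $j$. Unless stated otherwise, we impose them along every topological ordering. The forward condition then reads
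$$x_j<v(k\mid\mathrm{Nd}(j))\quad\text{for all } j \text{ and } k\in\mathrm{De}(j). \tag{5}$$
By (2), it includes equal residual variances (Gao et al., 2020) and weakly increasing variances (Chang & Kim, 2025).

An edge is **compelled** if it has the same orientation throughout the Markov equivalence class. The results of this section are proved in Appendix C.

**Theorem 4.1.** *Let $\delta=0$.*

*(a) If Assumption 1 holds strictly, then Assumption 2 holds for every valid score. If Assumption 1 holds and there are no ties, then Assumption 3 holds for every valid score.*

*(b) If $w$ is valid and $x_j<w(k\mid\mathrm{Nd}(j))$ for all $j$ and $k\in\mathrm{De}(j)$, then Assumption 3 holds. In particular, (5) implies it for every valid score.*

*(c) A linear SEM with independent non-Gaussian errors satisfies Assumption 3 for $w_{\rm ind}$, whatever its error variances.*

*(d) Let the distribution be Markov and faithful to $G$. Suppose that $x_j<v(k\mid\mathrm{Pa}(j))$ for those $k\in\mathrm{De}(j)$ such that no directed path from $j$ to $k$ contains a compelled edge. Then Assumption 3 holds for $w_{\rm eq}$. In particular, the forward condition along a single topological ordering suffices.*

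Since there are finitely many orderings, these conclusions persist for all sufficiently small $\delta>0$. A positive tolerance admits new models even for the plain score $v$.

**Proposition 4.2.** *Take any DAG with at least one edge, any positive error variances, nonzero coefficients $c_{ji}$, and $0<\delta<\min c_{ji}^2/2$. For all sufficiently large $\omega$, the ANM*
$$X_j=\sum_{i\in\mathrm{Pa}(j)}c_{ji}\sin(\omega X_i)+\varepsilon_j,\qquad \varepsilon_j\sim N(0,\sigma_j^2),$$
*satisfies Assumption 3 for $(v,\delta)$. If a source $j$ is the only parent of $k$ and $\sigma_j^2>\sigma_k^2+c_{kj}^2$, then Assumption 1 and both of Park's conditions fail for large $\omega$.*

Section 6.2 gives an open set of linear Gaussian models with the same property. For $(v,0)$, on the other hand, the Gaussian class cannot be enlarged outside a null set.

**Theorem 4.3.** *Let $(w,\delta)=(v,0)$.*

*(a) For every positive definite $\Sigma$ and almost every positive diagonal matrix $\Delta$, exactly one linear Gaussian SEM with covariance $\Delta\Sigma\Delta$ satisfies Assumption 3.*

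*(b) For a faithful linear Gaussian SEM, Assumption 3 is equivalent to (5).*

Thus, for faithful Gaussian models without ties, weak majorization implies Park's forward condition. This is the opposite direction to Theorem 4.1 of DN.

## 5. Algorithm

Choosing the smallest conditional variance first, as in Chen et al. (2019), can fail under Assumption 1 (Section 6.2). We instead determine the error variances up to $\delta$, working downward from the largest, and construct the ordering at the end. The idea of fixing one bottleneck at a time is borrowed from max-min fair allocation (Bertsekas & Gallager, 1992).

The algorithm maintains a set $F$ of nodes with fixed thresholds $t_k$. The cost of placing $k$ after $S$ is
$$c(k\mid S)=\begin{cases}w(k\mid S),&k\notin F,\\ -\infty,&k\in F,\ w(k\mid S)\le t_k,\\ +\infty,&k\in F,\ w(k\mid S)>t_k.\end{cases}$$

**Algorithm 1 (Bottleneck ordering).** *Input:* $w$ and $\delta$. Set $F=\emptyset$.

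1. For each $j\notin F$, do the following.
   - Set $S_0=\emptyset$ and $b_0=-\infty$.
   - For $r=1,\dots,p-1$, choose $k\notin S_{r-1}\cup\{j\}$ minimizing $c(k\mid S_{r-1})$. Set $S_r=S_{r-1}\cup\{k\}$ and $b_r=\max\{b_{r-1},c(k\mid S_{r-1})\}$.
   - With $r$ ranging over $0,\dots,p-1$, set
$$\theta_j=\min_r\max\{b_r,\ w(j\mid S_r)+\delta\},\qquad u_j=\min\{w(j\mid S_r):b_r\le\theta_j\}.$$
2. Choose $j\notin F$ with the largest $\theta_j$, and among these one with the largest $u_j$. Set $t_j=\theta_j$ and add $j$ to $F$. If $F\ne V$, return to Step 1.
3. Starting from $S=\emptyset$, repeatedly append any $k\notin S$ with $w(k\mid S)\le t_k$. *Output* the resulting ordering.

### 5.1. Computational details

Steps 1 and 2 are run $p$ times. Each run makes at most $p$ greedy passes of $O(p^2)$ evaluations, which gives the bound in Theorem 3.1(b). Unless P = NP, parts (b) and (c) of that theorem have no counterpart for weak majorization.

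**Theorem 5.1.** *Consider linear Gaussian SEMs with a rational covariance matrix $\Sigma$.*

*(a) Given $\Sigma$ and $G$, deciding Assumption 1 is coNP-complete. It remains coNP-hard on models that satisfy Assumption 3 for $(v,0)$.*

*(b) Given the covariance matrix of a model that satisfies Assumption 1 strictly, finding a topological ordering of its DAG is NP-hard.*

The proof is in Appendix D. Part (a) answers the testing question of DN. Part (b) shows that polynomial-time recovery cannot be extended to all models with ties, or to all models satisfying Assumption 2. A similar contrast between minimax and lexicographic objectives is known for indegrees of acyclic orientations (Borradaile et al., 2012; Borsik & Madarasi, 2025).

### 5.2. Estimation algorithm

Let $0<\gamma\le\delta$. A model has **margin** $\gamma$ if every non-topological $\rho$ has a node $k$ with
$$y_k>x_k+\delta+\gamma\quad\text{and}\quad y_k>x_j+\gamma\ \text{ for all } j\text{ with } y_j<x_j-\delta+\gamma. \tag{6}$$
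A model satisfying Assumption 3 with tolerance $\delta_0$ has margin $\gamma$ at $\delta=\delta_0+\gamma$ for all small $\gamma>0$.

**Theorem 5.2.** *Suppose the model has margin $\gamma$ for $(w,\delta)$, and let $\Lambda>\max_jx_j+\delta+\gamma$.*

*(a) Algorithm 1 returns a topological ordering when run on any array $\hat w$ such that*
$$\hat w(j\mid S)\ge\min\{w(j\mid S),\Lambda\}-\gamma/2\ \text{ for all } j,S,$$
$$\hat w(j\mid S)\le x_j+\gamma/2\ \text{ whenever }\mathrm{Pa}(j)\subseteq S.$$

*(b) Consider a centered linear Gaussian SEM with indegrees at most $d$, and let $w=v$. From $n$ independent observations, compute the residual sums of squares $\mathrm{RSS}(j\mid T)$ and set*
$$\hat w(j\mid S)=\min_{T\subseteq S,\,|T|\le d}\frac{\mathrm{RSS}(j\mid T)}{n-|T|}.$$
*If $n\ge d+32\Lambda^2\gamma^{-2}\log(2p^{d+1}/\alpha)$, the output is topological with probability at least $1-\alpha$.*

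The proof is in Appendix E. The use of best subsets in (b) follows Chen et al. (2019). The conditions in (a) are one-sided, so a regression method must fit the true mechanisms but may underfit every anticausal regression.

## 6. Numerical Examples

The examples below are analytic calculations with the score $v$.

### 6.1. Bivariate ANMs

*Strictness is necessary.* Let $X_1\sim N(0,4)$ and $X_2=-X_1/2+\varepsilon_2$ with $\varepsilon_2\sim N(0,3)$. These parameters come from Appendix D of DN. Both marginal variances equal 4, so both orderings give the values $\{4,3\}$. Hence both directions are ANMs satisfying Assumption 1.

*Park's conditions do not imply weak majorization.* Let $X_1$ and $\varepsilon_2$ be independent, each a uniform random sign plus independent $N(0,s^2)$ noise, and let $X_2=X_1/2+\varepsilon_2$. The four points $\pm1\pm\frac12$ determine both signs, so $v(1\mid\{2\})\to0$ as $s\to0$. For small $s$, both of Park's conditions hold. However, the entries of $x$ sum to about $2$, while those of the reversed ordering sum to about $5/4$.

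### 6.2. Multivariate linear SEMs

Consider the Gaussian model
$$X_1=\varepsilon_1,\quad X_2=X_1+\varepsilon_2,\quad X_3=X_2-X_1+\varepsilon_3,\qquad x=(10,1,1). \tag{7}$$

| $\rho$ | $(y_1,y_2,y_3)$ |
|---|---|
| $(1,3,2)$ or $(3,1,2)$ | $(10,\ 1/2,\ 2)$ |
| $(2,1,3)$ | $(10/11,\ 11,\ 1)$ |
| $(2,3,1)$ | $(10/21,\ 11,\ 21/11)$ |
| $(3,2,1)$ | $(10/21,\ 21/2,\ 2)$ |

This model satisfies Assumption 1 without ties, and Assumption 3 for all $0\le\delta<1$. The forward condition fails because $\operatorname{var}(X_3)=2<x_1$.

The greedy ordering is $(3,1,2)$. Along this single ordering, the Gaussian model $1\to2\leftarrow3$ with the same distribution satisfies the forward inequalities. So no identifiable class containing (7) can contain all such models. This is why (5) refers to all topological orderings.

Next, consider the Gaussian model
$$X_4=\varepsilon_4,\quad X_5=\tfrac12X_4+\varepsilon_5,\quad X_6=\tfrac12X_4+X_5+\varepsilon_6,\qquad x=(16,16,1). \tag{8}$$
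Condition (5) holds, since $\operatorname{var}(X_5)=20$, $\operatorname{var}(X_6)=33$ and $v(6\mid\{4\})=17$. The ordering $(5,6,4)$ gives $y=(64/21,\,20,\,21/5)$, whose sum is less than 33. Thus Assumption 1 and trace minimality fail. The backward condition fails too, since $64/21>x_6$.

The model obtained by regressing along $(5,6,4)$ does satisfy the backward condition, because $64/21>\max\{16/17,1\}$ and $21/5>28/11$. So no identifiable class contains both all forward and all backward models.

Finally, take (7) and (8) as independent blocks. The set $D$ is the union of its two blockwise versions, so Assumption 3 holds with $\delta=0$. Fix $\delta>0$ below all nonzero values of $|y_j-x_j|$. By continuity, Assumption 3 holds on an open set of parameters of this six-node DAG on which weak majorization, trace minimality and both of Park's conditions all fail.

## 7. Conclusion and Discussion

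One inequality between the changed conditional variances of each ordering identifies the DAG. The criterion extends weak majorization apart from ties, extends the forward condition, and admits polynomial-time recovery and testing.

It has three limitations. First, the score and the tolerance are part of the model class, and different choices can select different DAGs. Second, like other variance criteria, it depends on the units of measurement. Third, the bounds of Theorem 3.1 count score evaluations, which can be expensive for $w_{\rm ind}$ and $w_{\rm eq}$. We do not know whether $O(p^2)$ evaluations suffice for recovery.

## References

Andersson, S. A., Madigan, D., and Perlman, M. D. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.*, 25, 1997.

Bertsekas, D. and Gallager, R. *Data Networks*, 2nd ed. Prentice Hall, 1992.

Borradaile, G., Iglesias, J., Migler, T., Ochoa, A., Wilfong, G., and Zhang, L. Egalitarian graph orientations. arXiv:1212.2178, 2012.

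Borsik, N. A. and Madarasi, P. Separable convex optimization over indegree polytopes. arXiv:2509.06182, 2025.

Chang, H. and Kim, J. Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706, 2025.

Chen, W., Drton, M., and Wang, Y. S. On causal discovery with an equal-variance assumption. *Biometrika*, 106, 2019.

Chickering, D. M. Optimal structure identification with greedy search. *JMLR*, 3, 2002.

Dallakyan, A. and Ni, Y. Generalized criterion for identifiability of additive noise models using majorization. arXiv:2404.05148, 2024. Also in *AISTATS*, 2025.

Dubois, D., Fargier, H., and Prade, H. Refinements of the maximin approach to decision-making in a fuzzy environment. *Fuzzy Sets and Systems*, 81, 1996.

Gao, M., Ding, Y., and Aragam, B. A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*, 2020.

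Ghoshal, A. and Honorio, J. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.

Kagan, A. M., Linnik, Y. V., and Rao, C. R. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

Loh, P.-L. and Bühlmann, P. High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR*, 15, 2014.

Marshall, A. W., Olkin, I., and Arnold, B. C. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

Ni, Y. Causal discovery beyond conditional independence. arXiv:2610.23543, 2026.

Park, G. Identifiability of additive noise models using conditional variances. *JMLR*, 21, 2020.

Peters, J. and Bühlmann, P. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101, 2014.

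Peters, J., Mooij, J. M., Janzing, D., and Schölkopf, B. Causal discovery with continuous additive noise models. *JMLR*, 15, 2014.

Rajendran, G., Kivva, B., Gao, M., and Aragam, B. Structure learning in polynomial time: Greedy algorithms, Bregman information, and exponential families. *NeurIPS*, 2021.

Shah, U., Birmpa, P., and Morrison, R. Learning non-Gaussian SEMs with conditional risk, and why the direction of recursion matters. arXiv:2610.14246, 2026.

Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.

Wainwright, M. J. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## A. Proof of Lemma 2.1

Let $S\subseteq\mathrm{Nd}(j)$. By (2) and validity, $w(j\mid S)=x_j$ if $S\supseteq\mathrm{Pa}(j)$, and $w(j\mid S)>x_j$ otherwise. This proves the claims for topological $\rho$.

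In the other case, $\mathrm{Pr}(k)$ is closed under taking parents and does not contain $k$, so it lies in $\mathrm{Nd}(k)$. It misses a parent of $k$, and hence $y_k>x_k$. ∎

## B. Proof of Theorem 3.1

**Proof of a.** Let the models have DAGs $G,G'$, variance vectors $x,x'$ and topological orderings $\rho,\rho'$. If either ordering is topological for both DAGs, Lemma 2.1 gives $G=G'$.

Otherwise, apply Assumption 2 to $G$ with $y(\rho')=x'$, and to $G'$ with $y(\rho)=x$. The set $D$ is the same in both cases. We obtain $x_D<_{\rm lex}x'_D<_{\rm lex}x_D$, which is impossible. ∎

For part (b) we prove a statement that also applies to estimated scores.

**Lemma B.1.** *Let $w$ be any array with values in $(-\infty,\infty]$, not necessarily monotone, and let $z\in\mathbb R^p$. Suppose that:*

- *(P1) $w(j\mid S)\le z_j$ whenever $\mathrm{Pa}(j)\subseteq S$;*
- *(P2) for every $\rho$ and every $j$ with $y_j<z_j-\delta$, some $k$ has $y_k>\max\{z_k+\delta,z_j\}$;*
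- *(P3) for every non-topological $\rho$, some $k$ has $y_k>z_k+\delta$.*

*Then Algorithm 1 returns a topological ordering.*

*Proof.* We show by induction that
$$z_k\le t_k\le z_k+\delta\quad\text{for all }k\in F. \tag{9}$$
Assume (9) at the start of Step 1. Let $m=\max_{k\notin F}z_k$, and let $i\notin F$ attain this maximum.

*Upper bound.* Consider the pass for any $j\notin F$. The set $\mathrm{Nd}(j)$ is closed under taking parents. So, as long as $\mathrm{Nd}(j)\not\subseteq S_r$, some $k\in\mathrm{Nd}(j)\setminus S_r$ has $\mathrm{Pa}(k)\subseteq S_r$. By (P1) and (9), its cost is $-\infty$ if $k\in F$, and at most $m$ otherwise.

Hence the first $r$ with $\mathrm{Nd}(j)\subseteq S_r$ has $b_r\le m$ and $w(j\mid S_r)\le z_j$. Therefore
$$\theta_j\le\max\{m,z_j+\delta\},\qquad\text{and}\qquad u_j\le z_j\ \text{ if }\theta_j\ge m. \tag{10}$$

*Lower bound.* Consider the pass for $i$. Suppose that some $r$ has $b_r\le m$ and $w(i\mid S_r)<m-\delta$. List $S_r$ in the order of selection, append $i$, and complete the ordering.

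A node $k\in S_r$ has $y_k\le t_k\le z_k+\delta$ if $k\in F$, and $y_k\le m$ otherwise. Every other node has $y_k\le z_k$. Since $y_i<z_i-\delta$, this contradicts (P2). Thus $b_r\le m$ implies $w(i\mid S_r)\ge m-\delta$, and so
$$\theta_i\ge m,\qquad\text{and}\qquad u_i\ge m-\delta\ \text{ if }\theta_i=m. \tag{11}$$

*The selected node.* The node $j$ chosen in Step 2 has $\theta_j\ge\theta_i\ge m\ge z_j$. If $\theta_j>m$, then (10) gives $\theta_j\le z_j+\delta$. If $\theta_j=m$, then $\theta_i=m$ as well. The selection rule, (10) and (11) then give
$$z_j\ge u_j\ge u_i\ge m-\delta.$$
In both cases (9) is preserved.

*The output.* In Step 3, some remaining node $k$ always has all its parents in $S$, and then $w(k\mid S)\le z_k\le t_k$. So the step produces a full ordering. It has $y_k\le z_k+\delta$ for all $k$, and is topological by (P3). ∎

**Proof of b.** Take $z=x$. Validity gives (P1). By (4), Assumption 3 implies (P2) and (P3), with (P2) vacuous for topological orderings. Apply Lemma B.1 and then Lemma 2.1. The operation count is in Section 5.1. ∎

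**Proof of c.** With $z=x$, properties (P2) and (P3) also imply (4). To see this, apply (P2) to a node with the largest $x_j$ among those with $y_j<x_j-\delta$, and use (P3) if there is no such node. It therefore suffices to test (P2) and (P3).

For a threshold vector $t$, build $C_j(t)$ from $S=\emptyset$ by adding nodes $k\ne j$ with $w(k\mid S)\le t_k$ for as long as possible. This takes $O(p^2)$ evaluations. By monotonicity and induction, $C_j(t)$ contains every initial segment that avoids $j$ and whose nodes satisfy $y_k\le t_k$.

Property (P2) fails at $j$ if and only if
$$w(j\mid C_j(t))<x_j-\delta\quad\text{for }t_k=\max\{x_k+\delta,x_j\}.$$
Indeed, a violating ordering has $\mathrm{Pr}(j)\subseteq C_j(t)$. Conversely, listing $C_j(t)$ as built, appending $j$ and completing gives a violating ordering.

Property (P3) fails if and only if, for some $j$, the set $C_j(t)$ with $t_k=x_k+\delta$ contains a child of $j$. Indeed, a violating ordering places a child before some parent $j$, and $\mathrm{Pr}(j)\subseteq C_j(t)$. Conversely, list $C_j(t)$ as built and complete the ordering.

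In total, $2p$ sets are built. ∎

## C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

**Proof of a.** Both conclusions persist when $y$ increases, so we may take $w=v$. Let $\rho$ be non-topological. Then $D\ne\emptyset$ by Lemma 2.1, and $x$ and $y$ agree outside $D$. The first claim now follows from Section 2.1.

For the second, let $x_j$ and $y_k$ be the maxima of $x$ and $y$ on $D$. If $y_k<x_j$, then $\Phi_t(y)<\Phi_t(x)$ at $t=y_k$, contrary to (3). If $y_k=x_j$, then $y_k\ge x_k$, and $k\in D$ forces $y_k>x_k$. This is a tie. Hence $y_k>x_j$.

**Proof of b.** Let $\rho$ be non-topological. If no $j$ has $y_j<x_j$, then (4) follows from Lemma 2.1. Otherwise, choose such a $j$ with the largest $x_j$.

By (2) and $w\ge v$, a descendant of $j$ precedes $j$. The first such descendant $k$ has $\mathrm{Pr}(k)\subseteq\mathrm{Nd}(j)$, so
$$y_k\ge w(k\mid\mathrm{Nd}(j))>x_j.$$
Moreover, $\mathrm{Nd}(j)$ lies in $\mathrm{Nd}(k)$ and misses a parent of $k$. Thus $y_k>x_k$, and (4) holds.

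**Proof of c.** As in Shimizu et al. (2006), the argument rests on the Darmois–Skitovich theorem: if two linear forms in independent variables are independent, every variable with a nonzero coefficient in both is Gaussian (Kagan et al., 1973).

Let $R=X_j-\sum_{i\in T}\beta_iX_i$ be independent of $X_T$. Suppose that $\beta_k\neq0$ for some $k\in\mathrm{De}(j)$, and take the last such $k$ in a topological ordering. Then $\varepsilon_k$ has coefficient $-\beta_k$ in $R$ and coefficient 1 in $X_k$. So $\varepsilon_k$ is Gaussian, a contradiction.

Hence $\varepsilon_j$ has coefficient 1 in $R$, and $\operatorname{var}(R)\ge x_j$. It follows that $y\ge x$ for every ordering, and Lemma 2.1 gives (4).

**Proof of d.** Markov equivalent DAGs have the same skeleton and v-structures. Their essential graph has no partially directed cycle and no induced subgraph $a\to b-c$ (Andersson et al., 1997, Theorem 4.1). Consequently, if $a\to b$ is compelled and the edge between $b$ and $c$ is not, then $a\to c$ is a compelled edge. We verify the hypothesis of (b) for each $k\in\mathrm{De}(j)$.

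*Case 1: some directed path from $j$ to $k$ contains a compelled edge.* Let $a\to b$ be the last compelled edge on it. Applying the above fact along the rest of the path shows that $a\to k$ is compelled. Since $a\notin\mathrm{Nd}(j)$, we get $w_{\rm eq}(k\mid\mathrm{Nd}(j))=\infty$.

*Case 2: no such path does.* Let $U$ be the set of nodes on directed paths from $j$ to $k$. Suppose that $a\in\mathrm{Nd}(j)$ is a parent of $c\in U\setminus\{j\}$, and let $b\to c$ lie on such a path. This edge is in no v-structure, so $a$ and $b$ are adjacent. As $a\in\mathrm{Nd}(j)$, the orientation is $a\to b$. Repeating the argument gives $a\in\mathrm{Pa}(j)$.

Thus all parents of nodes of $U$ lie in $U\cup\mathrm{Pa}(j)$. By the Markov factorization, the law of $X_U$ given $X_{\mathrm{Nd}(j)}$ depends only on $X_{\mathrm{Pa}(j)}$. Therefore
$$w_{\rm eq}(k\mid\mathrm{Nd}(j))\ge v(k\mid\mathrm{Nd}(j))=v(k\mid\mathrm{Pa}(j))>x_j.$$

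The last assertion of (d) follows from $v(k\mid\mathrm{Pr}(j))\le v(k\mid\mathrm{Pa}(j))$. ∎

### C.2. Proof of Proposition 4.2

Let $h=2\pi/\omega$. The variables other than $X_j$ are functions of $\varepsilon_j \bmod h$ and the other errors. Hence, for all $S$,
$$v(j\mid S)\ge E[\operatorname{var}(\varepsilon_j\mid\varepsilon_j\bmod h)].$$
If $\varphi$ is the density of $\varepsilon_j$, then
$$E[\varepsilon_j\mid\varepsilon_j\bmod h=u]=\frac{h\sum_{l\in\mathbb Z}(u+lh)\varphi(u+lh)}{h\sum_{l\in\mathbb Z}\varphi(u+lh)}.$$
These Riemann sums tend to 0 and 1, uniformly in $u$, as $h\to0$. So $v(j\mid S)\ge\sigma_j^2-o(1)$. For large $\omega$, no ordering has a node with $y_j<x_j-\delta$.

Let $\rho$ be non-topological, and let $k$ be as in Lemma 2.1. Among the parents of $k$ outside $\mathrm{Pr}(k)$, let $i$ be the last in a topological ordering. Then $\mathrm{Nd}(i)$ contains $\mathrm{Pr}(k)$ and all other parents of $k$. For $Z\sim N(\mu,s)$ with variance $s$,
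$$\operatorname{var}(\sin Z)=\tfrac12(1-e^{-s})(1+e^{-s}\cos2\mu)\ge\tfrac12(1-e^{-s})^2.$$
Therefore, for large $\omega$,
$$y_k\ge v(k\mid\mathrm{Nd}(i))\ge\sigma_k^2+\tfrac12c_{ki}^2\bigl(1-e^{-\omega^2\sigma_i^2}\bigr)^2>x_k+\delta.$$
This proves (4).

In the situation of the last claim, $\operatorname{var}(X_k)<\sigma_j^2$, so the forward condition fails. The backward condition fails because $v(j\mid S)\ge\sigma_j^2-o(1)>\sigma_k^2$.

Finally, $\operatorname{cov}(X_j,\sin\omega X_j)=\omega\sigma_j^2e^{-\omega^2\sigma_j^2/2}\ne0$. Completing the segment $(k,j)$ therefore gives $y_j<x_j$, and $y_l\le x_l$ for all $l\neq k$. This violates (3) at $t=\operatorname{var}(X_k)$. ∎

### C.3. Proof of Theorem 4.3

**Proof of a.** Rescaling multiplies $v(j\mid S)$ by $\Delta_{jj}^2$. So, for almost every $\Delta$, we have $v(j\mid S)\ne v(k\mid T)$ for all $S,T$ and all $j\ne k$.

Choose an ordering whose vector is minimal for $<_{\rm lex}$. Regressing along it, and keeping the edges with nonzero coefficients, gives a Gaussian model with this vector as $x$. For a non-topological $\rho$, Lemma 2.1 gives $D\ne\emptyset$, and minimality gives $\max_Dx\le\max_Dy$.

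Equality would mean $x_j=y_k$ with $j,k\in D$. This forces $j\ne k$ and is therefore excluded. So Assumption 3 holds, and uniqueness follows from Theorem 3.1(a).

**Proof of b.** One direction is Theorem 4.1(b). For the other, let $k\in\mathrm{De}(j)$. List $\mathrm{Nd}(j)$ topologically, append $k$ and then $j$, and complete the ordering.

A directed path from $j$ to $k$ is open given $\mathrm{Nd}(j)$, so faithfulness and Gaussianity give $y_j<x_j$. Only node $k$ can have $y_k>x_k$. Hence (4) gives $v(k\mid\mathrm{Nd}(j))=y_k>x_j$. ∎

## D. Proof of Theorem 5.1

Both parts reduce from the independent set problem, which is NP-complete (Karp, 1972).

**Construction.** Let $H$ be an undirected graph on $\{1,\dots,N\}$. Let $1\le a_i<b_i\le5$ be squares of rationals, with $b_i\ge4$. Take independent centered Gaussian pairs $(A_i,B_i)$ with variances $a_i,b_i$ and correlation $4/5$. Put $\kappa=9/25$ and $K=4N$. The $2N$ observed variables are
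$$Y_i=B_i,\qquad Z_i=A_i+K\sum_{l\sim i}B_l,$$
where $l\sim i$ denotes adjacency in $H$. Their covariance matrix is rational and positive definite.

Call an ordering *regular* if each $Z_i$ follows all $Y_l$ with $l\sim i$. For such an ordering, let $I$ be the set of $i$ for which $Z_i$ precedes $Y_i$. This set is independent. Otherwise, adjacent $i,l\in I$ would force the cyclic order $Z_i,Y_i,Z_l,Y_l,Z_i$.

Every independent set $I$ arises in this way. List the $Y_i$ with $i\notin I$, then the $Z_i$ with $i\in I$, then the remaining $Y_i$, and then the remaining $Z_i$.

An initial segment of a regular ordering generates the same $\sigma$-field as the corresponding variables $A_i,B_i$. Hence $(y_{Z_i},y_{Y_i})$ equals $(a_i,\kappa b_i)$ for $i\in I$, and $(\kappa a_i,b_i)$ otherwise. Denote this vector by $y^I$. With $F_t(s)=(s-t)_+-(\kappa s-t)_+$, we obtain
$$\Phi_t(y^I)=\Phi_t(y^\emptyset)-g_t(I),\qquad g_t(I)=\sum_{i\in I}\bigl(F_t(b_i)-F_t(a_i)\bigr). \tag{12}$$
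For $t\ge0$, the function $F_t$ vanishes on $[0,t]$ and has slope between $1-\kappa$ and 1 beyond $t$.

In an irregular ordering, take the first $Z_i$ that precedes some $Y_l$ with $l\sim i$. Its predecessors are functions of the variables $A,B$ other than $B_l$. Conditioning on all of those gives
$$y_{Z_i}\ge K^2\kappa b_l>10N.$$
This exceeds the sum of the entries of every $y^I$. So the vector of an irregular ordering weakly majorizes every $y^I$ and is a permutation of none.

Let $M_I$ be the Gaussian model obtained by regressing along a regular ordering with set $I$. It has $x=y^I$. By (3) and (12), **$M_I$ satisfies Assumption 1 if and only if $I$ maximizes $g_t$ over independent sets for every $t\ge0$.**

**Proof of a.** A violating ordering can be checked in polynomial time, because Gaussian conditional variances are ratios of principal minors. So the problem is in coNP.

Given a graph $H_0$ and an integer $1\le q\le |V(H_0)|$, form $H$ by adding an independent set $I_0$ of $q$ vertices, each adjacent to all of $H_0$. Set $a_i=1$ for all $i$, $b_i=4$ on $H_0$, and $b_i=b:=(2+\frac1{8q})^2$ on $I_0$. Then $4<b<4+1/q$. The model $M_{I_0}$ is computable in polynomial time.

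If $H_0$ has no independent set of size $q+1$, then every independent set of $H$ has at most $q$ elements. As $F_t$ is nondecreasing, $I_0$ maximizes every $g_t$. If $H_0$ has an independent set $I$ of size $q+1$, then
$$g_0(I)=3(1-\kappa)(q+1)>(1-\kappa)q(b-1)=g_0(I_0).$$
This proves coNP-hardness.

It remains to verify Assumption 3 for $M_{I_0}$. By Lemma 2.1, a regular non-topological ordering has $I\ne I_0$. As $I_0$ is a maximal independent set, $I$ omits some $i\in I_0$, and then $y_{Y_i}=b>\max_jx_j$. Irregular orderings also have an entry above $\max_jx_j$. So (4) holds.

**Proof of b.** Given $H$, set $a_i=(1+4^{-i})^2$ for $i=0,\dots,N$, and $b_i=a_0=4$ for every vertex $i$. These numbers have polynomial bit length, and $a_{i+1}-1\le(a_i-1)/4$.

Fix $t\ge0$. Put $h_i=F_t(a_i)-F_t(1)$ and $\ell_i=(a_i-\max\{1,t\})_+$. Then $(1-\kappa)\ell_i\le h_i\le\ell_i$ and $\ell_{i+1}\le\ell_i/4$. It follows that $h_{i+1}\le h_i/2$, and hence
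$$h_i\ge\sum_{l=i+1}^Nh_l,\quad\text{with strict inequality when }t=0. \tag{13}$$
Also, $g_t(I)=|I|h_0-\sum_{i\in I}h_i$.

Let $I^*$ be the maximum independent set with the smallest value of $\sum_{i\in I}2^{-i}$, and let $I\ne I^*$ be independent.

- If $|I|<|I^*|$, then $g_t(I^*)-g_t(I)\ge h_0-\sum_{l\ge1}h_l$.
- If $|I|=|I^*|$, the least element $i$ of their symmetric difference lies in $I$. Then $g_t(I^*)-g_t(I)\ge h_i-\sum_{l>i}h_l$.

By (13), $I^*$ maximizes every $g_t$ and is the only maximizer of $g_0$. So $M_{I^*}$ satisfies Assumption 1.

An ordering whose vector is a permutation of $x$ must be regular with set $I^*$. It then has $y=x$ and is topological by Lemma 2.1. Thus Assumption 1 holds strictly. Every topological ordering has $y=x$, so it is regular with set $I^*$ and reveals a maximum independent set of $H$. ∎

## E. Proof of Theorem 5.2

**Proof of a.** We apply Lemma B.1 to $\hat w$ with $z_j=x_j+\gamma/2$. Write $\hat y$ for the vector of an ordering under $\hat w$. Property (P1) is assumed.

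For a non-topological ordering, the node $k$ of (6) has $\min\{y_k,\Lambda\}>x_k+\delta+\gamma$. So $\hat y_k>z_k+\delta$, which is (P3).

If $\hat y_j<z_j-\delta$, then $\min\{y_j,\Lambda\}<x_j-\delta+\gamma\le x_j<\Lambda$. Hence $y_j<x_j-\delta+\gamma$, and the ordering is not topological. The node $k$ of (6) then also has $\min\{y_k,\Lambda\}>x_j+\gamma$, so $\hat y_k>z_j$. This gives (P2).

**Proof of b.** For Gaussian data, $\mathrm{RSS}(j\mid T)/v(j\mid T)$ has the $\chi^2_{n-|T|}$ distribution. For $0<\eta<1$,
$$P\bigl(|\chi^2_m/m-1|\ge\eta\bigr)\le2e^{-m\eta^2/8}$$
(Wainwright, 2019, Example 2.11).

Take $\eta=\gamma/(2\Lambda)$. There are at most $p^{d+1}$ pairs $(j,T)$ with $|T|\le d$. With probability at least $1-\alpha$, all the estimates $\mathrm{RSS}(j\mid T)/(n-|T|)$ therefore have relative error at most $\eta$. On this event,
$$\hat w(j\mid S)\ge(1-\eta)\,v(j\mid S)\ge\min\{v(j\mid S),\Lambda\}-\gamma/2.$$
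If $\mathrm{Pa}(j)\subseteq S$, then also $\hat w(j\mid S)\le(1+\eta)x_j\le x_j+\gamma/2$. Part (a) applies. ∎
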